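# A Short Proof of the Discretization Theorem for the $(r|X_p)$-Medianoid Problem with Quality Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm entering a market on a network chooses the locations and attractiveness levels of $r$ facilities. Demand is essential, and attraction equals attractiveness divided by a positive, concave, non-decreasing function of distance. This note gives a shorter proof of the discretization theorem of Suárez-Vega, Santos-Peñate and Dorta-González (2004a) for this problem. Node optimality for partially binary and proportional preferences follows, for both rules and all facilities at once, from the inequality between the harmonic and arithmetic means. For binary preferences with given levels and finitely many isoattractive points, their candidate set is justified by one application of the intermediate value theorem. Nodes whose distance function jumps at zero are added to that set, and an example shows that the original statement can fail without them.

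**Key Words:** Competitive location, medianoid, node optimality, harmonic mean.

**AMS subject classification:** 90B85.

## 1 Introduction

The reduction of network location problems to finite ones goes back to Hakimi (1964, 1965), who showed that medians can be placed at nodes. Levy (1967) extended this to concave costs of distance. Hakimi (1983, 1990) studied the competitive counterpart, the $(r|X_p)$-medianoid, under several customer choice rules. For the attraction model of Huff (1964) with a concave function of distance, Peeters and Plastria (1998) proved that a single new facility can be placed at a node.

Suárez-Vega, Santos-Peñate and Dorta-González (2004a), cited below as SSD, let the entering firm choose the attractiveness of its $r$ facilities as well as their locations. Their main result is a discretization theorem in three parts. For binary preferences and given attractiveness levels, optimal locations exist in a finite set built from the isoattractive points (their proposition 3.3). For partially binary preferences (their proposition 4.2) and proportional preferences (their proposition 5.1), some optimal solution has all its locations at nodes. Related results appear in Suárez-Vega, Santos-Peñate and Dorta-González (2004b) and in Santos-Peñate, Suárez-Vega and Dorta-González (2007, 2012).

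SSD treat the three parts separately. The binary part uses a constancy lemma followed by a case analysis. The partially binary part uses a lemma stating that the profit is convex when one facility moves along an edge. The proportional part is referred to Peeters and Plastria (1998), and the extension to several facilities is not written out.

In the proof given here, the customers' current choices are held fixed, so that each facility can be moved without regard to the others. Under the two rules that split demand, a relocation multiplies the competitor's share by at most a harmonic mean. Replacing it by the arithmetic mean leaves $r$ independent median problems, and the convexity lemma is not needed. Under the binary rule it is enough that each facility keeps its own customers, which removes the constancy lemma and the case analysis.

The ingredients are classical. Fixing the allocation is the usual argument for the $p$-median (Hakimi (1965)). Fixing fractional assignments in order to split a problem into single-facility problems is the basis of the generalized Weiszfeld method of Iyigun and Ben-Israel (2010), for a non-competitive problem in continuous space. The contribution of this note is to apply that device to the medianoid theorem. I know of no earlier proof along these lines, although my detailed comparison is with the proofs in SSD only.

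Section 2 states the model. Section 3 deals with binary preferences, and section 4, which can be read independently of it, with the other two rules. Section 5 contains closing remarks.

## 2 The model

Let $N(V,E)$ be a finite connected network with shortest-path distance $d$ and demand $w(v)\ge 0$ at each node $v$. Points at distance zero count as the same location, and $N$ is not a single location. Thus only edges of positive length need be considered. Segments of an edge are written $[x,y]$, or $]x,y]$ when $x$ is excluded.

The existing firm has $p\ge1$ facilities, at $x_1,\dots,x_p$, with attractiveness levels $b_1,\dots,b_p$. The entering firm chooses locations $Y=(y_1,\dots,y_r)\in N^r$ and levels $A=(a_1,\dots,a_r)$. As in SSD, locations may coincide. A facility of level $a$ at $x$ exerts on node $v$ the attraction $a/D_v(x)$, where
$$D_v(x)=f_v(d(v,x)).$$
The following assumptions hold throughout.

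**Assumption 2.1.** Each $f_v:[0,\infty)\to(0,\infty)$ is concave and non-decreasing.

**Assumption 2.2.** All attractiveness levels belong to $[I,S]$, with $0<I<S$.

**Assumption 2.3.** A new facility of level $a$ costs $F(a)$, where $F$ is continuous.

SSD also take $F$ positive and non-decreasing, which is not needed here. The profit of the entering firm is
$$W(Y,A)=\sum_{v\in V}w_Y(v)-\sum_{j=1}^rF(a_j),$$
where $w_Y(v)$ is the demand it obtains from $v$ under the choice rule considered. A *medianoid* is a maximizer of $W$ on $N^r\times[I,S]^r$. The greatest attraction exerted on $v$ by an existing facility is denoted by
$$G_v=\max_{1\le i\le p}\frac{b_i}{D_v(x_i)}.$$

The following standard fact underlies the theorems of Hakimi and Levy.

**Proposition 2.1.** *Each function $D_v$ is concave along every edge.*

*Proof.* Identify the edge $[s,t]$ with $[0,\ell]$. A shortest path from $v$ enters the edge through $s$ or $t$, and $f_v$ is non-decreasing. Hence
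$$D_v(z)=\min\{f_v(d(v,s)+z),\ f_v(d(v,t)+\ell-z)\},$$
which is a minimum of two concave functions. □

## 3 Binary preferences

For a given level $a$, a point $x$ *captures* $v$ if $D_v(x)<a/G_v$. Under binary preferences, $w_Y(v)=w(v)$ if some $y_j$ captures $v$ at level $a_j$, and $w_Y(v)=0$ otherwise.

Say that $c$ *dominates* $y$ at level $a$ if $c$ captures every node that $y$ captures. Replacing each $y_j$ by a point that dominates it at level $a_j$ loses no customer and changes no cost. It is therefore enough to find, for each $j$, a finite set in which every point of $N$ has a dominating point. The best $r$-tuple drawn from these sets is then optimal for the given $A$.

**Definition 3.1** (SSD). A point $x$ is *isoattractive* at level $a$ if $D_v(x)=a/G_v$ for some $v\in V$. Suppose, as the construction in SSD requires, that there are finitely many such points. They cut the edges into closed segments, called *cells* here. The set $C(a)$ consists of the nodes that are not isoattractive, together with one arbitrary interior point of each cell whose two ends are isoattractive.

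Thus every cell contains a point of $C(a)$, and no point of $C(a)$ is isoattractive.

Being concave, $f_v$ is continuous on $(0,\infty)$. Let $V_0$ be the set of nodes $v$ for which $f_v$ is discontinuous at $0$. Then $D_v$ is continuous on $N$, except at the point $v$ when $v\in V_0$. For continuous distance functions $V_0$ is empty, and the next statement is exactly proposition 3.3 of SSD.

**Proposition 3.1.** *Let $A$ be given, with finitely many isoattractive points at each level $a_j$. Under binary preferences, there is an optimal $r$-tuple of locations with $y_j\in C(a_j)\cup V_0$ for every $j$.*

*Proof.* Let $a=a_j$ and $y\notin C(a)\cup V_0$. Take a cell containing $y$ and a point $c\in C(a)$ in that cell, so that $]y,c]$ contains no isoattractive point. It suffices to show that $c$ dominates $y$. If it does not, then for some node $v$
$$D_v(y)<a/G_v\le D_v(c).$$
Here $c\ne v$, because $D_v$ is smallest at $v$. Since also $y\notin V_0$, the function $D_v$ is continuous on $[y,c]$. The intermediate value theorem gives an isoattractive point in $]y,c]$, a contradiction. □

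This proves the binary part of the theorem. The rest of the section concerns its degenerate cases and the number of candidates.

**Example 3.1.** The set $V_0$ cannot be omitted. Let $N$ be one edge $[u,v]$ of length $1$, with $w(u)=1$, $w(v)=2$ and an existing facility of level $1$ at each end. Let $f_u(t)=1+t$, and let $f_v(0)=1$ and $f_v(t)=2+t$ for $t>0$. Then $G_u=G_v=1$. For one new facility of level $2$, the only isoattractive point is $v$, so $C(2)=\{u\}$. However, the point $v$ captures only node $v$, and every other point captures only node $u$. The unique optimal location is therefore $v$.

SSD also state that $|V|(1+|E|)$ candidates per facility suffice. The next proposition obtains this bound with a different set. It applies even when some $f_v$ is eventually constant and the isoattractive points are infinite in number. Working from the ends of coverage intervals is familiar from covering problems (Church and Meadows (1979)).

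**Proposition 3.2.** *For every level $a$ there is a set of at most $|V|(1+|E|)$ points in which every point of $N$ has a dominating point.*

*Proof.* On an edge $[0,\ell]$, the points that do not capture $v$ form an interval, by proposition 2.1. When it is non-empty, let $\alpha_v\le\beta_v$ be its ends. Choose $\varepsilon>0$ smaller than every positive difference among the numbers $\ell,\alpha_v,\beta_v$ $(v\in V)$. Take as candidates the nodes and, on each edge, the points $\beta_v+\varepsilon$ with $\beta_v<\ell$.

Let $0<y<\ell$. Each $D_v$ is continuous at $y$, so if $y$ captures $v$, then either the interval of $v$ is empty, or $\beta_v<y$, or $y<\alpha_v$. If no $\beta_v$ is smaller than $y$, the end $0$ dominates $y$. Otherwise let $\beta$ be the largest $\beta_v$ smaller than $y$. Then $\beta_v<y$ implies $\beta_v<\beta+\varepsilon$, and $y<\alpha_v$ implies $\beta+\varepsilon<\alpha_v$. Hence $\beta+\varepsilon$ dominates $y$. □

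## 4 Partially binary and proportional preferences

Under both rules, node $v$ divides its demand, in proportion to attraction, between the existing firm and a set $J_v$ of new facilities. The attraction $K_v>0$ of the existing firm does not depend on $(Y,A)$.

- For *partially binary* preferences, $K_v=G_v$ and $J_v$ consists of one most attractive new facility.
- For *proportional* preferences, $K_v=\sum_{i=1}^p b_i/D_v(x_i)$ and $J_v=\{1,\dots,r\}$.

The total attraction and the resulting shares are
$$T_v=K_v+\sum_{j\in J_v}\frac{a_j}{D_v(y_j)},\qquad q_{v0}=\frac{K_v}{T_v},\qquad q_{vj}=\frac{a_j}{D_v(y_j)\,T_v}\quad (j\in J_v),$$
with $q_{vj}=0$ for the other new facilities. Thus $\sum_{j=0}^rq_{vj}=1$ and $w_Y(v)=w(v)(1-q_{v0})$.

The proof uses the inequality between the weighted harmonic and arithmetic means: if $q_j\ge0$, $\sum_j q_j=1$ and $t_j>0$, then $\left(\sum_j q_j/t_j\right)^{-1}\le\sum_j q_jt_j$.

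**Proposition 4.1.** *Under partially binary or proportional preferences, for every $(Y,A)$ there is $Y'\in V^r$ with $W(Y',A)\ge W(Y,A)$. Moreover, there is a medianoid with all its locations at nodes.*

*Proof.* Keep $A$ fixed, move the facilities from $Y$ to any $Y'\in N^r$, and mark the new quantities with a prime. The move divides the attraction of facility $j$ on node $v$ by
$$t_{vj}=D_v(y'_j)/D_v(y_j).$$
Put $t_{v0}=1$. After the move, the facilities in $J'_v$ are together at least as attractive as those in $J_v$, so $T'_v\ge T_v\sum_{j=0}^r q_{vj}/t_{vj}$. The inequality of the means gives
$$\frac{q'_{v0}}{q_{v0}}=\frac{T_v}{T'_v}\le\Big(\sum_{j=0}^r\frac{q_{vj}}{t_{vj}}\Big)^{-1}\le\sum_{j=0}^rq_{vj}t_{vj}=1+\sum_{j=1}^rq_{vj}(t_{vj}-1).\tag{4.1}$$
Subtracting $1$, multiplying by $w(v)q_{v0}$ and summing over $v$ yields
$$W(Y,A)-W(Y',A)\le\sum_{j=1}^r\big(M_j(y'_j)-M_j(y_j)\big),\tag{4.2}$$
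where
$$M_j(x)=\sum_{v\in V}\frac{w(v)\,q_{v0}\,q_{vj}}{D_v(y_j)}\,D_v(x).$$
The coefficients of $M_j$ are non-negative and do not depend on $Y'$. By proposition 2.1, $M_j$ is concave on an edge containing $y_j$, so one end $y'_j$ of that edge satisfies $M_j(y'_j)\le M_j(y_j)$. With these choices, (4.2) proves the first assertion.

Finally, $W$ is continuous in $A$, the box $[I,S]^r$ is compact and $V^r$ is finite. Hence $W$ has a maximizer on $V^r\times[I,S]^r$, which is a medianoid by the first assertion. □

This contains propositions 4.2 and 5.1 of SSD. The hypothesis $p+r\le|V|$ of the latter is not used.

## 5 Conclusions

The three parts of the discretization theorem of SSD have been reduced to two short arguments, propositions 3.1 and 4.1. In each, all facilities are moved at once, and the shape of the profit function along an edge is never examined. The binary part holds for given attractiveness levels, with the correction for jumps at zero that example 3.1 makes necessary. The results of SSD on choosing the levels for fixed locations, and their algorithms, are outside the scope of this note.

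Inequality (4.1) requires only that $K_v$ is a positive constant and that $J_v$ maximizes total attraction within a fixed family of subsets of $\{1,\dots,r\}$. Under the same assumptions, the proof of proposition 4.1 therefore applies unchanged when some nodes are partially binary and the others proportional. It also applies to the limited choice rule of Lin and Tian (2021), in which $J_v$ consists of a prescribed number of the most attractive new facilities.
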